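# Almost-Everywhere Failure of Accelerated Gradient Descent outside Its Analytical Convergence Region under Regularity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control theory yields an analytical region of parameters in which accelerated gradient descent (AGD) converges linearly on every function satisfying the Regularity Condition RC($\mu,\lambda$). This paper shows that the region cannot be enlarged by initializing at random, by initializing close to the minimizer, or by replacing worst-case functions with generic ones. We work in any dimension $n\ge2$ with $\mu\lambda<1$, and consider parameters that are stable on the quadratic $\|x\|^2/(2\mu)$ but strictly violate the frequency domain inequality defining the region. We prove that a *single* $C^1$ function satisfying RC prevents the Heavy-ball and Nesterov methods from converging, for almost all such parameters and almost all initial points. In fact, a Baire-generic function satisfying RC has this property, and the result extends to nondegenerate linear methods of every order. For each fixed method of this kind, we also construct a $C^\infty$ function satisfying RC on which randomly initialized iterates diverge exponentially with probability as close to one as desired.

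## 1 Introduction

Feedback models have become a standard tool for studying optimization algorithms. In the framework of Lessard, Recht and Packard [2], an algorithm is a linear system and the gradient is an uncertain feedback. The resulting guarantees cover all functions in a class and all initial points. It is natural to suspect that they are pessimistic for any one function and a typical initial point, and experiments do show convergence well beyond certified regions [9].

Xiong, Chi, Hu and Zhang [1] applied this framework under the Regularity Condition (RC), a nonconvex condition that arises in phase retrieval [3]. They obtained analytical convergence regions for the Heavy-ball (HB) method and Nesterov's accelerated gradient (NAG) method from a frequency domain inequality (FDI). A related analysis by the circle criterion appears in [4].

Several negative results are also known. For smooth strongly convex functions, cycles of momentum methods were constructed in [2, 5, 6]. Liu et al. [7] used attracting cycles to determine the order of the initialization radius of HB. In these works the function is built for the parameters under attack, and failure is shown for initial points near the cycle. Under conditions close to RC, Guille-Escuret et al. [8] proved that gradient descent is optimal as long as the number of steps is below the dimension. Their function depends on the algorithm and on the initial point.

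This paper removes the dependence on the parameters and on the initial point. In dimension $n\ge2$, among parameters that are stable on the quadratic $\|x\|^2/(2\mu)$, we show that the FDI of [1] describes the *actual* convergence region of one fixed $C^1$ function, up to null sets of parameters and initial points. Such functions are generic in the sense of Baire (Theorem 1 and Corollary 1). The failure can also be drastic: for fixed parameters, exponential divergence can have probability arbitrarily close to one on a $C^\infty$ function (Theorem 2).

Some ingredients of the proofs have earlier sources.

- Destabilization by a complex gain is classical [10], and planar cycles at roots of unity come from [5].
- Prescribing a gradient through a slowly varying cutoff follows [8]. Making a gradient perturbation constant near a cycle, so that the cycle attracts, is done in [7].
- Fine oscillations of a loss are known to act as noise on gradient descent [11], and Markov chains are commonly studied through an associated control system [12].

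Our contribution is to combine these ideas so that a static gradient field captures almost every trajectory, although it sees neither the velocity nor the parameters.

The paper proceeds as follows. Section 2 recalls RC and the methods. Section 3 puts the problem in small-gain form. Section 4 develops the construction and states the main results, and Section 5 treats local RC. The proofs are in the appendix.

## 2 Problem background

### 2.1 Regularity Condition

We place the minimizer at $x^\star=0$. Throughout, $n\ge2$, $\mu,\lambda>0$ and $\mu\lambda<1$.

**Definition 1.** A function $f\in C^1(\mathbb R^n)$ satisfies RC($\mu,\lambda$) if
$$\langle\nabla f(y),y\rangle\ge\frac\mu2\|\nabla f(y)\|^2+\frac\lambda2\|y\|^2\qquad\text{for all }y\in\mathbb R^n .$$

Let $\mathcal F$ be the set of such functions with $f(0)=0$, with the topology of locally uniform convergence of gradients. This space is separable and completely metrizable. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

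### 2.2 Accelerated gradient descent methods

The general AGD method of [1] is
$$y_k=(1+\beta_2)z_k-\beta_2z_{k-1},\qquad z_{k+1}=(1+\beta_1)z_k-\beta_1z_{k-1}-\alpha\nabla f(y_k),\tag{1}$$
with $\beta_1,\beta_2\in[0,1)$. HB corresponds to $(\beta_1,\beta_2)=(\beta,0)$ and NAG to $(\beta,\beta)$. We assume
$$0<\alpha<\frac{2\mu(1+\beta_1)}{1+2\beta_2}.\tag{2}$$
Larger step sizes already fail on the quadratic $\|y\|^2/(2\mu)$, which belongs to $\mathcal F$.

In the variable $X=2-2\cos\omega$, the FDI of [1, Lemma 4] says that $\Pi>0$ on $[0,4]$, where
$$\Pi(X)=\lambda\alpha^2+\big[\mu(1-\beta_1)^2-\alpha\big(1+\beta_1-2\beta_2(1-\beta_1)\big)+\lambda\alpha^2\beta_2(1+\beta_2)\big]X+(\mu\beta_1-\alpha\beta_2)X^2 .$$

## 3 A control view on the failure of AGD under RC

A *method* of order $d$ is a triple $G=(A,B,C)$ of real matrices of sizes $d\times d$, $d\times1$ and $1\times d$. It generates
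$$\phi_{k+1}=A\phi_k+B\nabla f(y_k),\qquad y_k=C\phi_k,\qquad \phi_k\in(\mathbb R^n)^d,$$
where Kronecker products with $I_n$ are implicit. We call $y_k$ the *query*. For (1), the state is $\phi_k=(z_k,z_{k-1})$.

Put $\varrho=\sqrt{1-\mu\lambda}$ and write $f=(\frac12\|y\|^2+\varrho h)/\mu$. Completing the square shows that RC is equivalent to $\|\nabla h(y)\|\le\|y\|$. Let $\mathcal H$ be the space of functions $h$ corresponding to $\mathcal F$. The iteration becomes
$$\phi_{k+1}=A_0\phi_k+B_0w_k,\qquad y_k=C\phi_k,\tag{3}$$
with $A_0=A+BC/\mu$, $B_0=\varrho B/\mu$ and input $w_k=\nabla h(y_k)$. Define
$$H(z)=C(zI-A_0)^{-1}B_0,\qquad\gamma(G)=\max_{|z|=1}|H(z)| .$$

**Definition 2.** A method is *regular* if:

1. $A_0$ is Schur stable;
2. $(A_0,B_0,C)$ is controllable and observable, and $CB\ne0$;
3. only finitely many values are taken by $H$ at two distinct points of the unit circle.

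**Proposition 1.** *A regular method with $\gamma(G)<1$ converges linearly for every $f\in\mathcal F$ and every initial state. Method (1) is regular if (2) holds and $\beta_1\ne\beta_2/(1+\beta_2)$. In that case, $1-\gamma(G)$ has the same sign as $\min_{[0,4]}\Pi$.*

The first assertion is the known sufficient condition [1, 2]. The second covers HB and NAG for all $0<\beta<1$. From now on we study the case $\gamma(G)>1$.

## 4 Failure outside the convergence region

The construction has three stages. We first treat $w_k$ as a free control and steer the state to a rotating motion. We then show that a random function imitates any such control with positive probability. Finally, we place traps that hold the state once it arrives.

### 4.1 Steering by complex gains

A *path* is a finite solution of (3) with $\|w_k\|\le\|y_k\|$. We write $w_k=\|y_k\|u_k$, taking $u_k=0$ when $y_k=0$. The path is *strict* if $\|u_k\|<1$ for all $k$.

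Identify $\mathbb R^n$ with $\mathbb C\oplus\mathbb R^{n-2}$, and let $\pi$ be the projection onto $\mathbb C$. For $\kappa\in\mathbb C$, put $A_\kappa=A_0+\kappa B_0C$. For a regular method, fix a norm $\|\phi\|_*^2=\phi^T(P\otimes I_n)\phi$ and $q<1$ such that
$$\|A_0\phi\|_*\le q\|\phi\|_*,\qquad \|C\phi\|\le\|\phi\|_* .$$

**Lemma 1.** *Let $G$ be regular with $\gamma(G)>1$. There is a pair $(\zeta,\Lambda)$ of each of the following types:*

- *spiral type: $|\zeta|>1$ and $\Lambda=\{\zeta^j:j\in\mathbb Z\}$;*
- *cycle type: $\zeta$ is a root of unity and $\Lambda=\{r^j\zeta^k:j,k\in\mathbb Z\}$ for some $r>1$.*

*For each pair, put $\kappa=1/H(\zeta)$ and $\xi=\kappa(\zeta I-A_0)^{-1}B_0$. Then:*

*(a) $|\kappa|<1$, and $\zeta$ is a simple eigenvalue of $A_\kappa$ that is larger in modulus than all the others.*

*(b) If a trajectory from a nonzero state under the feedback $w=\kappa\pi(y)$ has all its queries in $\Lambda\cup\{0\}$, then $\phi_k=c\zeta^k\xi+o(|\zeta|^k)$ for some $c\neq0$.*

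Note that $C\xi=1$ and $A_0\xi+B_0\kappa=\zeta\xi$.

**Lemma 2.** *Fix either pair. Let $C\phi_0\ne0$, $p\in\mathbb C\setminus\{0\}$ and $\vartheta>0$. There is a strict path from $\phi_0$ to a state $\phi$ with $\|\phi-p\zeta^N\xi\|_*<\vartheta|p\zeta^N|$ for some $N$. The path can be chosen so that no query after the first lies in $\Lambda\cup\{0\}$.*

### 4.2 How can a gradient act as a controller?

The feedback $w=\kappa\pi(y)$ is in general not a gradient. However, a gradient can be prescribed freely on a small ball.

For $s>0$, fix a radial $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals one on the unit ball, vanishes outside a ball of radius $R_s$, and satisfies $\|x\|\,\|\nabla\chi(x)\|\le s$. A slowly decreasing function of $\log\|x\|$ has these properties.

**Lemma 3.** *Let $h\in C^1(\mathbb R^n)$, $p,w\in\mathbb R^n$ and $\delta>0$. Put $\chi_p(y)=\chi((y-p)/\delta)$ and*
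$$\tilde h(y)=(1-\chi_p(y))\,h(y)+\chi_p(y)\big(h(p)+\langle w,y-p\rangle\big).$$
*Then $\nabla\tilde h=w$ on $B(p,\delta)$, $\tilde h=h$ outside $B(p,R_s\delta)$, and*
$$\|\nabla\tilde h-(1-\chi_p)\nabla h-\chi_pw\|\le s\sup_{B(p,R_s\delta)}\|\nabla h-w\| .$$

We need to restrict these modifications by an amount that depends on the location.

**Definition 3.** A *tube* is a pair $(h_1,\sigma)$, where $h_1\in\mathcal H$ and $\sigma$ is a continuous function on $\mathbb R^n\setminus\{0\}$ with $\inf\sigma>0$. We require that $\bar u(y)=\nabla h_1(y)/\|y\|$ satisfies $\sup\|\bar u\|<1$.

An input $\|y\|u$ at $y\ne0$ is *legal* if $\|u\|<1$ and $\|u-\bar u(y)\|<\sigma(y)$. The zero input is legal at $y=0$. For $a>0$, put
$$V_a(y)=\{u:\ \|u\|\le1-a,\ \ \|u-\bar u(y)\|\le\sigma(y)-a\}.$$

These sets are convex. We always take $a$ so small that $\bar u(y)\in V_a(y)$ for all $y\ne0$.

A tube defines a game. At each nonzero query $y$, a player names $u\in V_a(y)$. An opponent then applies any input $\|y\|u'$ with $\|u'-u\|<a$. A set of states can be *$(a,T)$-forced* from $\phi_0$ if the player can ensure that it is reached within $T$ steps. This property persists when $a$ decreases.

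**Lemma 4.** *Fix a tube and a method $G$. Suppose that every state in a compact set $K$ has a legal path into an open set $W$. Then there are $a,T,c>0$ such that $W$ can be $(a,T)$-forced from $K$ for all methods near $G$. The strategy succeeds whatever inputs with $\|w\|\le\|y\|$ are applied at queries with $\|y\|<c$.*

The next lemma replaces the player by a random function.

**Lemma 5.** *Fix a tube $(h_1,\sigma)$ and a small $a>0$. For each $j\in\mathbb N$ and all sufficiently small $\delta>0$, there is a random function $h_{a,j,\delta}\in\mathcal H$ with the following properties.*

*(a) Its gradient is a legal input at every point. It equals $h_1$ near the origin and outside a bounded set. It is $C^\infty$ away from the origin if $h_1$ is.*

*(b) Let $G$ be any method satisfying item 2 of Definition 2, and let $\mathcal X$ be a set of states invariant under legal inputs. Let $W$ be open, and suppose that $W\cup\{0\}$ can be $(a,T)$-forced from every state in $\mathcal X$. Then for each nonzero $\phi_0\in\mathcal X$,*
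$$\lim_{j\to\infty}\ \liminf_{\delta\to0}\ \mathbb P\big(\text{the trajectory under }h_{a,j,\delta}\text{ enters }W\big)=1 .$$

For a given tube, the random function does not depend on $G$ or $\phi_0$. This is what allows one realization to work for most methods and initial states at once.

### 4.3 Traps at all scales

**Lemma 6.** *Let $G_0$ be regular with $\gamma(G_0)>1$, and fix either pair from Lemma 1. There exist $\tau\in(0,1)$, constants $\sigma_0,a,T>0$, a neighborhood $\mathcal U$ of $G_0$, and a tube $(h_{\Lambda'},\sigma_{\Lambda'})$ for each $\Lambda'\subseteq\Lambda$, with the following properties. Put*
$$W_p=\{\phi:\|\phi-p\xi\|_*<\tau|p|/2\},\qquad p\in\Lambda .$$

*(a) The function $h_{\Lambda'}$ is a sum of rotated and rescaled copies of one $C^\infty$ bump, one for each $p\in\Lambda'$. They are supported in disjoint balls, each inside $B(p,|p|/2)$, and $\sigma_{\Lambda'}=2$ outside these balls. On the closed ball $B(p,\tau|p|)$ we have $\nabla h_{\Lambda'}=\kappa p$ and $\sigma_{\Lambda'}=\sigma_0$. Shrinking $\Lambda'$ can only enlarge the sets $V_a(y)$.*

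*(b) For $G\in\mathcal U$ and $\phi\in W_p$, the query $y$ lies in $B(p,\tau|p|)$, and every input with $\|w-\kappa p\|<\sigma_0\|y\|$ leads into $W_{\zeta p}$.*

*(c) For $G\in\mathcal U$, in the tube of $\Lambda$, the set $\bigcup_{p\in\Lambda}W_p$ can be $(a,T)$-forced from every nonzero state.*

*(d) For the cycle type and $G\in\mathcal U$, in the tube of $\Lambda\setminus\{p\}$, the set $\bigcup_{|p'|=|p|/r}W_{p'}$ can be $(a,T)$-forced from $W_p$.*

By (b), a trap of cycle type keeps the state at a fixed scale. A trap of spiral type carries it to infinity.

### 4.4 Convergence region of a generic function

**Theorem 1.** *Let $n\ge2$ and $\mu\lambda<1$. Let $\nu$ be any $\sigma$-finite Borel measure on the space of pairs $(G,\phi_0)$ of all orders. There is a residual set of functions $f\in\mathcal F$, each with the following property: for $\nu$-almost every $(G,\phi_0)$ with $G$ regular, $\gamma(G)>1$ and $\phi_0\ne0$,*
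$$\inf_k\|\phi_k\|>0 .$$

The measure may be singular or atomic. For HB and for NAG, let $\mathcal P$ be the set of $(\alpha,\beta)$ with $0<\beta<1$ that satisfy (2) and $\min_{[0,4]}\Pi<0$. Applying Theorem 1 to products of Lebesgue and counting measures, and intersecting the residual sets, gives the following.

**Corollary 1.** *Let $n\ge2$ and $\mu\lambda<1$. There is a residual set of functions $f\in\mathcal F$ on each of which both HB and NAG behave as follows.*

1. *If $0<\beta<1$, (2) holds and $\Pi>0$ on $[0,4]$, the iterates converge linearly to $x^\star$ from every initialization.*
2. *For almost every $(\alpha,\beta)\in\mathcal P$, and for every rational $(\alpha,\beta)\in\mathcal P$, the iterates fail to converge to $x^\star$ from almost every start $z_{-1}=z_0$ and from almost every pair $(z_0,z_{-1})$.*
3. *For every rational $(\alpha,\beta)\in\mathcal P$, they fail to converge to $x^\star$ from every nonzero rational pair $(z_0,z_{-1})$.*

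**Remark 1.** Within (2), the undecided parameters have $\min_{[0,4]}\Pi=0$. Since $\Pi(0)>0$, either $\Pi(4)$ or the discriminant of $\Pi$ then vanishes. Both are nonzero polynomials in $(\alpha,\beta)$, as is seen at $\alpha=0$. These parameters therefore form a null set.

Theorem 1 allows the iterates to stall very close to $x^\star$. For a fixed method, a much stronger failure is possible.

**Theorem 2.** *Let $n\ge2$ and $\mu\lambda<1$, and let $G$ be regular with $\gamma(G)>1$. Let $\nu$ be any probability distribution on nonzero initial states, and let $\varepsilon>0$. There is a $C^\infty$ function $f\in\mathcal F$ with Lipschitz gradient such that, with $\nu$-probability at least $1-\varepsilon$, the norms $\|y_k\|$ tend to infinity exponentially fast.*

The Lipschitz constant depends on $G$, $\nu$ and $\varepsilon$, and may be very large.

### 4.5 Numerical example

The experiment in [1] uses $\mu=\lambda=0.5$ and $\alpha=0.1$. For HB with $\beta=0.59$,
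$$\Pi(X)=0.005-0.07495X+0.295X^2$$
has no real root, so the method converges on all of $\mathcal F$. For $\beta=0.6$,
$$\Pi(X)=0.005-0.08X+0.3X^2,\qquad \Pi(2/15)=-1/3000 .$$
On a generic function in $\mathcal F$, raising $\beta$ by $0.01$ thus turns convergence from every initial point into convergence from almost none.

## 5 Local Regularity Condition

In applications, RC often holds only in a ball around $x^\star$, and [1] handles this with an accurate initialization. One might hope that a still more accurate initialization would admit more parameters. Corollary 1 rules this out under RC alone. Its functions satisfy RC in every ball, and the failure occurs from almost every point of every ball.

The regularity $C^1$ in Corollary 1 cannot be raised to $C^2$. If $f$ is $C^2$, its quadratic part at $x^\star$ satisfies RC. By linearization, a method that is stable on all such quadratics converges from a neighborhood of $x^\star$. This includes HB with $\beta=0.6$ in Section 4.5. For smooth functions, Theorem 2 shows that the probability of convergence can still be arbitrarily small.

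## 6 Conclusions

For $n\ge2$ and step sizes satisfying (2), we have shown that the FDI of [1] gives the actual convergence region of HB and NAG on a generic function satisfying RC, up to null sets. A guarantee for a larger region must therefore use information beyond RC, even if it is only required to hold with high probability over the initialization. Our results do not cover $n=1$ or the boundary case $\gamma(G)=1$, and they make no claim about the specific losses used in phase retrieval.

## A Proof details

### A.1 Proof of Proposition 1

Suppose $\gamma(G)<1$. By the KYP lemma [13], there are a quadratic form $V$ and $c>0$ with
$$V(A_0\phi+B_0w)-V(\phi)+\|C\phi\|^2-\|w\|^2\le-c\|\phi\|^2 .$$
Taking $w=0$ and using the stability of $A_0$ shows that $V$ is positive definite. Since $\|w_k\|\le\|y_k\|$, linear convergence follows.

For (1), put $N(z)=(1+\beta_2)z-\beta_2$ and $D(z)=(z-1)(z-\beta_1)$. Then
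$$\det(zI-A_0)=D+\frac{\alpha}{\mu}N,\qquad H=-\frac{\varrho\alpha N}{\mu D+\alpha N}.$$
By the Jury test, $A_0$ is stable exactly when (2) holds. The root of $N$ is $t=\beta_2/(1+\beta_2)<1/2$, so the realization is minimal if $\beta_1\ne t$. Also $CB=-\alpha(1+\beta_2)\ne0$.

For distinct $z,z'$ on the unit circle, $H(z)=H(z')$ is equivalent to
$$(z-t)(z'-t)=(1-t)(\beta_1-t).$$
The left side has modulus at least $(1-t)^2$, and the right side has smaller modulus. Hence $H$ is injective on the circle.

Finally, at $z=e^{i\omega}$,
$$\frac{|\mu D+\alpha N|^2-\varrho^2\alpha^2|N|^2}{\mu}=\mu|D|^2+2\alpha\operatorname{Re}(D\bar N)+\lambda\alpha^2|N|^2=\Pi(2-2\cos\omega).\qquad\square$$

### A.2 Proof of Lemma 1

We have $\det(zI-A_\kappa)=\det(zI-A_0)(1-\kappa H(z))$. By minimality, the eigenvalues of $A_\kappa$ for $\kappa\ne0$ are the $d$ solutions of $H(z)=1/\kappa$. Minimality also implies that $A_\kappa$ is singular for at most one $\kappa$.

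Consider the gains in the open unit disc for which $A_\kappa$ has spectral radius above one. This set is open, is nonempty because $\gamma(G)>1$, and misses a neighborhood of zero. A finite set cannot disconnect the disc, so its boundary in the disc is infinite. On that boundary the spectral radius is one.

Choose a boundary gain $\kappa_0$ such that $A_{\kappa_0}$ is invertible and $1/\kappa_0$ is neither a critical value of $H$ nor a value taken twice on the circle. Then $A_{\kappa_0}$ has distinct nonzero eigenvalues, and exactly one of them, $\zeta_0$, lies on the circle.

For $\zeta$ in a small disc $\mathcal D$ around $\zeta_0$, the eigenvalues of $A_{1/H(\zeta)}$ are distinct nonzero holomorphic functions $z_1(\zeta)=\zeta,z_2(\zeta),\dots,z_d(\zeta)$, and (a) holds.

In (b), observability forces the component of the state along $\mathbb R^{n-2}$ to vanish. Thus $\phi_k=A_\kappa^k\phi_0$, and it remains to show that the mode $\zeta$ is present.

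**Cycle type.** Choose a root of unity $\zeta\in\mathcal D$. By observability, $Y_k=\max_{0\le i<d}|y_{k+i}|$ is a norm of $\phi_k$. Since $A_\kappa$ is invertible, $K^{-1}\le Y_{k+1}/Y_k\le K$ for a constant $K$ depending only on $A_\kappa$ and $C$. Take $r>K$. Each $Y_k$ is a power of $r$, so $Y_k$ is constant. All modes other than $\zeta$ decay, and (b) follows.

**Spiral type.** Each of the following relations holds only on a closed subset of $\mathcal D$ with empty interior.

- *$|z_i|=|z_l|$ for $i\neq l$.* On an open set this gives $z_l=cz_i$ for a constant $c$, hence $H(cz)\equiv H(z)$. Since $H(z)\sim CB_0/z$ at infinity, $c=1$, which contradicts distinctness.
- *$z_i=\zeta^j$ for $i\ge2$ and $j\in\mathbb Z$.* On an open set this gives $H(z^j)\equiv H(z)$, so $j=\pm1$ by comparing degrees. Distinctness excludes $j=1$. The case $j=-1$ is impossible because all poles of $H$ lie in the open unit disc.

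By Baire's theorem, some $\zeta\in\mathcal D$ with $|\zeta|>1$ avoids all these relations. For a trajectory as in (b), the ratio $y_{k+1}/y_k$ tends to the largest mode $z_i$ that is present. These ratios lie in $\Lambda$, which is closed in $\mathbb C\setminus\{0\}$. Hence $z_i\in\Lambda$, and so $i=1$. $\square$

### A.3 Proof of Lemma 2

We may assume $\vartheta<1-|\kappa|$. The row vector $\ell=C(\zeta I-A_0)^{-1}$ is a left eigenvector of $A_\kappa$ for $\zeta$, and $\ell B_0=H(\zeta)\ne0$. A small first input therefore makes $\ell$ nonzero on the planar part of $\phi_1$.

Next apply $w=\kappa\pi(y)$. The part of the state along $\mathbb R^{n-2}$ decays, and the mode $\zeta$ dominates the planar part. We reach a state with $\|\phi-p_0\xi\|_*<\vartheta|p_0|$ for some $p_0\ne0$, and restart the time index there.

Fix a logarithm of $p/p_0$. Put $z=\zeta(p/p_0)^{1/N}$ and $p_k=p_0z^k$, and apply $w_k=\kappa p_k$. The error $e_k=\phi_k-p_k\xi$ satisfies
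$$e_{k+1}=A_0e_k+p_k(\zeta-z)\xi .$$
For large $N$ we have $q\vartheta+|\zeta-z|\,\|\xi\|_*<\vartheta|z|$, so $\|e_k\|_*<\vartheta|p_k|$ by induction. Consequently $\|y_k\|>(1-\vartheta)|p_k|>\|w_k\|$. The path is strict, and $p_N=p\zeta^N$.

Now consider the whole path. Its final state is continuous in the normalized inputs $u_k$, so each $u_k$ may vary in a small ball. If $y_k\ne0$, then
$$y_{k+1}=CA_0\phi_k+CB_0\|y_k\|u_k$$
is injective in $u_k$. Choosing the $u_k$ in order, we can avoid the countable set $\Lambda\cup\{0\}$. $\square$

### A.4 Proofs of Lemmas 3 and 4

For Lemma 3, the remainder equals $\big(h(p)-h(y)+\langle w,y-p\rangle\big)\nabla\chi_p(y)$. The scalar factor is at most $\|y-p\|\sup\|\nabla h-w\|$ in absolute value, and $\|y-p\|\,\|\nabla\chi_p(y)\|\le s$. $\square$

For Lemma 4, fix a state in $K$ and a legal reference path into $W$. At steps where the reference query is nonzero, the player names the reference value $u_k$. This value belongs to $V_a(y)$ when $a$ is small and $y$ is near the reference query. At the other steps the player names $\bar u(y)$. There the actual query is near zero, so every input with $\|w\|\le\|y\|$ is near the reference input.

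By induction, the actual path stays arbitrarily close to the reference path when the initial state and the method are close enough and $a$ is small enough. It therefore ends in $W$.

Cover $K$ by finitely many such neighborhoods. Take $c$ below half the norm of every nonzero query on the finitely many reference paths. $\square$

### A.5 Proof of Lemma 5

**Construction.** Take $s=a/30$ and $\mathcal A_j=\{1/j\le\|y\|\le j\}$. The *sites* are the points of the grid $(\delta/\sqrt n)\mathbb Z^n$ within distance $\delta$ of $\mathcal A_j$. A ball of radius $2R_s\delta$ contains at most $N_0$ sites, where $N_0$ depends only on $a$ and $n$.

Independently at each site $p$, draw:

- a fair coin;
- a vector $u_p$ uniform in the unit ball;
- a vector $v_p$ uniform in the ball of radius $s'=a/(30N_0)$.

Call $p$ *active* if its coin shows heads, all other coins within distance $2R_s\delta$ show tails, and $u_p\in V_{a/2}(p)$. At each active site, modify $h_1$ by Lemma 3 with $w=\|p\|u_p$. These modifications do not overlap. Then add, with the sum over all sites,
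$$\sum_p\chi_p(y)\,\|p\|\,\langle v_p,y-p\rangle .\tag{4}$$
Call the result $h=h_{a,j,\delta}$.

For small $\delta$, uniform continuity gives $\|p\|u_p/\|y\|\in V_{a/3}(y)$ whenever $p$ is active and $\|y-p\|\le R_s\delta$. The remainder in Lemma 3 and the gradient of (4) each have norm at most $a\|y\|/10$. By convexity, $\nabla h(y)/\|y\|\in V_{a/10}(y)$ for all $y\ne0$. This proves (a).

**One query.** The value $\nabla h(y)$ depends only on the variables at sites within distance $3R_s\delta$ of $y$. Reveal these variables as the trajectory proceeds. Call a query *fresh* if it lies in $\mathcal A_j$ and is farther than $6R_s\delta$ from all earlier nonzero queries. Given the past, the variables relevant to a fresh query have their original distribution.

Let $y_k$ be fresh, let $p$ be a nearest site, and take $\delta$ small. Two facts hold conditionally on the past.

1. For any $u\in V_a(y_k)$, we have $\|\nabla h(y_k)/\|y_k\|-u\|<a$ with probability at least $\theta=2^{-N_0}(a/4)^n$. Indeed, it suffices that $p$ shows heads, its neighbors show tails, and $\|u_p-u\|<a/4$.
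2. Given also all variables except $v_p$, the next query is uniform on a ball of radius at least $c_1\|y_k\|$, where $c_1=|CB_0|s'/2$. This holds because $\chi_p=1$ near $y_k$.

Neither $\theta$ nor $c_1$ depends on $j$ or $\delta$.

**Many queries.** Fix $\varepsilon>0$ and choose $m$ with $(1-\theta^T)^m<\varepsilon$. By observability, a first nonzero query occurs at a deterministic time, which we take as time zero. Choose $t\in(0,1)$ with $mT(t/c_1)^n<\varepsilon$.

Say that a *failure* occurs if, by time $mT$, some query is not fresh or is smaller in norm than $t$ times its predecessor. Before a failure, $\|y_k\|\ge t^{mT}\|y_0\|$. There is also a deterministic upper bound on $\|y_k\|$ for $k\le mT$, since $\|w_k\|\le\|y_k\|$. Take $j$ so large that $\mathcal A_j$ contains this range of norms. By fact 2, a failure has probability at most
$$mT\Big(\frac t{c_1}\Big)^n+(mT)^2\Big(\frac{6R_s\delta}{c_1t^{mT}\|y_0\|}\Big)^n ,$$
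which is below $2\varepsilon$ for small $\delta$.

Divide time into $m$ blocks of length $T$, and let the player start a forcing strategy in each block. By fact 1, with conditional probability at least $\theta^T$, the inputs obey the rules of the game until the strategy finishes or a failure occurs. Hence the probability that no failure occurs and $W\cup\{0\}$ is not reached is below $\varepsilon$.

Without a failure, the state is nonzero up to time $mT$. Thus $W$ is entered with probability at least $1-3\varepsilon$. $\square$

### A.6 Proof of Lemma 6

The discrete group $\Lambda$ acts on $\mathbb C\oplus\mathbb R^{n-2}$ by $(x,x')\mapsto(px,|p|x')$. The induced action on states commutes with (3) and multiplies $\|\cdot\|_*$ by $|p|$. Every nonzero state can be moved by this action into a fixed compact set $K$ of nonzero states.

Choose $\vartheta<\min\{1/2,\,1-|\kappa|\}$ so that the balls $B(p,\vartheta|p|)$, $p\in\Lambda$, are disjoint. Put
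$$E_p=\{\phi:\|\phi-p\xi\|_*<\vartheta|p|\}.$$
For $\tau<\vartheta/2$, call the closed ball $B(p,2\tau|p|)$ the *zone* of $p$. A strict path *respects the zones* if its input equals $\kappa p$ whenever its query lies in the zone of $p$. Steps 1 and 2 concern the method $G_0$.

**Step 1: from $E_p$ to a trap.** Starting in $E_p$, apply $w_k=\kappa\zeta^kp$. Then
$$\phi_k-\zeta^kp\xi=A_0^k(\phi_0-p\xi).$$
The query $y_k$ lies in $B(\zeta^kp,\vartheta|\zeta^kp|)$, so the path is strict and respects the zones. It enters $W_{\zeta^kp}$ for large $k$.

**Step 2: choice of $\tau$.** Fix $\phi\in K$. Apply $w=\kappa\pi(y)$ as long as the query lies in $\Lambda\cup\{0\}$. If this continues forever, Lemma 1(b) shows that the state enters some $E_p$. Otherwise we reach a query outside $\Lambda\cup\{0\}$. Lemma 2 then continues the path into some $E_p$ with no query in the closed set $\Lambda\cup\{0\}$.

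For nearby initial states and small $\tau$, we imitate this path. In its first part, use $\kappa p$ in the zone of $p$ and $\kappa\pi(y)$ outside the zones. This differs from the feedback by $O(\tau)\|y\|$. In its second part, use the same normalized inputs $u_k$; the queries then miss all zones. The resulting path respects the zones and ends in $E_p$.

By compactness of $K$, symmetry and Step 1, for all small $\tau$ every nonzero state has a path into $\bigcup_pW_p$ that respects the zones.

For the cycle type, also apply Lemma 2 with $\phi_0=\xi$ and $p=1/r$. For small $\tau$, the same normalized inputs work from the whole closure of $W_1$. Together with Step 1, this gives paths into $\bigcup_{|p'|=1/r}W_{p'}$ that respect all zones except the zone of $1$.

**Step 3: the tubes.** Choose $s$ with $(1+s)|\kappa|<1$. Fix $\tau$ as in Step 2, and so small that
$$2R_s\tau<\vartheta,\qquad (1+s)|\kappa|<1-2R_s\tau .$$
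Define
$$h_{\Lambda'}(y)=\sum_{p\in\Lambda'}\chi\Big(\frac{y-p}{2\tau|p|}\Big)\langle\kappa p,\,y-p\rangle .$$
The supports are disjoint. By Lemma 3,
$$\frac{\|\nabla h_{\Lambda'}(y)\|}{\|y\|}\le\frac{(1+s)|\kappa|}{1-2R_s\tau}<1 .$$
Since also $h_{\Lambda'}(y)=O(\|y\|^2)$, we have $h_{\Lambda'}\in\mathcal H$.

For $\sigma_0<2$, let $\sigma_{\Lambda'}$ equal $\sigma_0$ on $B(p,\tau|p|)$ for $p\in\Lambda'$, and equal $2$ outside the zones of $\Lambda'$. In between, interpolate linearly in $\|y-p\|/|p|$. Where $\sigma_{\Lambda'}=2$, the set $V_a(y)$ is the whole ball of radius $1-a$. This proves (a).

Let $\phi\in W_p$. For $G$ near $G_0$, the query lies in $B(p,\tau|p|)$. Under an input as in (b), the next state $\phi'$ satisfies
$$\|\phi'-\zeta p\xi\|_*\le\big(q\tau/2+O(\sigma_0)+O(\|G-G_0\|)\big)|p| .$$
Since $q<1\le|\zeta|$, part (b) holds for small $\sigma_0$ and small $\mathcal U$.

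A path that respects the zones of $\Lambda'$ is legal in the tube of $\Lambda'$. Parts (c) and (d) now follow from Step 2, Lemma 4 and symmetry, after shrinking $\mathcal U$. $\square$

### A.7 Proof of Theorem 1

**Step 1: reduction to a density statement.** We may replace $\nu$ by a finite measure with the same null sets. Say that $h$ *traps* $\omega=(G,\phi_0)$ if there are $c>0$ and a neighborhood of $h$ in $\mathcal H$ such that $\inf_k\|\phi_k\|\ge c$ for every function in that neighborhood.

For fixed $\omega$, this is an open condition on $h$. For a fixed neighborhood and a fixed $c$, it is a closed condition on $\omega$. Since $\mathcal H$ has a countable base, the relation is Borel. By Fatou's lemma, the set
$$\big\{h:\ \nu\{\omega\in\Omega:h\text{ does not trap }\omega\}<\varepsilon\big\}\tag{5}$$
is open for every Borel set $\Omega$ and every $\varepsilon>0$.

For each regular $G_0$ with $\gamma(G_0)>1$, take $\mathcal U$ from Lemma 6 for the cycle type. Shrink it so that it is open and bounded, and so that its methods satisfy item 2 of Definition 2 and $\|A_0\|_*\le(1+q)/2$. Countably many sets
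$$\Omega=\mathcal U\times\{0<\|\phi_0\|_*\le m\}$$
cover all pairs in the theorem. It therefore suffices to fix one such $\Omega$ and show that (5) meets every nonempty open set $\mathcal N\subseteq\mathcal H$.

**Step 2: a smaller neighborhood.** Take $h\in\mathcal N$, and note that $|h(y)|\le\|y\|^2/2$. Let $\psi$ be a smooth cutoff with compact support in $\mathbb R^n\setminus\{0\}$ that equals one on a large annulus and satisfies $\|y\|\,\|\nabla\psi(y)\|\le s$. Then $h_*=(1-s)\psi h$ satisfies
$$\|\nabla h_*(y)\|\le(1-s)(1+s/2)\|y\| .$$
For small $s$ and a large annulus, $h_*\in\mathcal N$.

Choose a closed $\|\cdot\|_*$-ball $\mathcal X$ of radius at least $m$ that is invariant, for all $G\in\mathcal U$, under inputs of norm at most $1+\sup\|\nabla h_*\|$. Choose $R\ge1$ large and $\eta\in(0,1)$ small so that all queries from $\mathcal X$ have norm at most $R$, $h_*$ vanishes on $B(0,\eta)$, and
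$$\mathcal N_0=\{h\in\mathcal H:\ \|\nabla h(y)-\nabla h_*(y)\|<\eta\text{ for }\|y\|\le R\}\subseteq\mathcal N .$$
The set $\mathcal N_0$ is open.

Put $\Lambda_L=\{p\in\Lambda:|p|\le r^{-L}\}$ and $\Lambda_\infty=\emptyset$. For large $L$, and for $L=\infty$, define a tube $\mathcal T_L$ by
$$h_1=h_*+h_{\Lambda_L},\qquad\sigma(y)=\begin{cases}\sigma_{\Lambda_L}(y),&\|y\|\le\eta/2,\\ \eta/\min\{\|y\|,R\},&\|y\|\ge\eta/2 .\end{cases}$$
Legal inputs at $\|y\|\le R$ differ from $\nabla h_*(y)$ by less than $\eta$. Hence they preserve $\mathcal X$, and the random functions of Lemma 5 for $\mathcal T_L$ belong to $\mathcal N_0$.

**Step 3: small states.** Fix $G\in\mathcal U$. From a nonzero state $\phi$, use Lemma 6(c) to reach some $W_p$. While $p\notin\Lambda_L$, use Lemma 6(d) to descend by one scale.

Each stage has at most $T$ steps, and the scales decrease after the first stage. So all queries have norm at most $K_1\|\phi\|_*$, with $K_1$ independent of $L$ and $G$. Put $b=\eta/(2K_1)$. If $\|\phi\|_*<b$, all these moves are available in $\mathcal T_L$, by Lemma 6(a).

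Thus, in $\mathcal T_L$, the set
$$W^L=\bigcup_{p\in\Lambda_L}W_p$$
can be forced from all states with $0<\|\phi\|_*<b$. The number of steps is bounded in terms of $L$.

**Step 4: the remaining states.** Call a path an *$\eta$-path* if $\|w_k-\nabla h_*(y_k)\|<\eta$ for all $k$. Let $Z$ be the set of states from which no $\eta$-path reaches the ball $\{\|\phi\|_*<b\}$. This set depends on $G$. We claim that every state in $\mathcal X$ has a path, legal in $\mathcal T_\infty$, into
$$\{\|\phi\|_*<b\}\cup\operatorname{int}Z .\tag{6}$$

If the state is not in $Z$, take an $\eta$-path into the ball and shrink its normalized inputs slightly.

If the state is in $Z$, every $\eta$-path from it stays in $Z$. By observability it reaches a nonzero query. Since $CB\ne0$, it can continue legally through $d$ consecutive nonzero queries. Small changes of those $d$ inputs keep the path legal. By controllability, the resulting final states fill an open set, which lies in $Z$. This proves the claim.

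By Lemma 4, the set (6) can be forced from $\mathcal X$ in $\mathcal T_\infty$, regardless of the inputs at queries of norm below some $c>0$. The tubes $\mathcal T_L$ and $\mathcal T_\infty$ agree for $\|y\|\ge2r^{-L}$. The same strategy therefore works in $\mathcal T_L$ for large $L$.

Combining this with Step 3 gives the following. For each $G\in\mathcal U$, each large $L$ and each small $a$, there is a $T'$ such that
$$W^L\cup\operatorname{int}Z\cup\{0\}$$
can be $(a,T')$-forced from $\mathcal X$ in $\mathcal T_L$.

**Step 5: conclusion.** Let $h$ be a realization of the random function for $\mathcal T_L$. If the trajectory of $\omega\in\Omega$ enters $\operatorname{int}Z$ or $W^L$, the same entry occurs for all functions near $h$.

In the first case, nearby functions lie in $\mathcal N_0$ and generate $\eta$-paths, so the state keeps norm at least $b$.

In the second case, the trajectory enters some $W_p$ with $p\in\Lambda_L$. The strict input bound of Lemma 6(b) holds for $\nabla h$ on the finitely many closed balls $B(\zeta^kp,\tau|p|)$. It therefore holds for nearby functions, and the state stays in $\bigcup_kW_{\zeta^kp}$.

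In both cases $h$ traps $\omega$. Lemma 5 now gives, for every $\omega\in\Omega$,
$$\liminf_{L\to\infty}\ \liminf_{a\to0}\ \liminf_{j\to\infty}\ \liminf_{\delta\to0}\ \mathbb P(h\text{ traps }\omega)=1,$$
with all limits taken along sequences. Apply Fatou's lemma to each limit, and then Fubini's theorem. For suitable $L,a,j,\delta$, the expected $\nu$-measure of the untrapped part of $\Omega$ is below $\varepsilon$. Some realization therefore belongs to (5), and it lies in $\mathcal N$. $\square$

### A.8 Proof of Theorem 2

Apply Lemma 6 to $G_0=G$ with the spiral type, and use the tube of the whole set $\Lambda$. By Lemma 6(c), Lemma 5 applies with $W=\bigcup_pW_p$ and with $\mathcal X$ the whole state space. By Fatou's lemma and Fubini's theorem, some realization $h$ sends a set of initial states of probability at least $1-\varepsilon/2$ into $W$.

If the state is in $W_p$ at time $k_0$, then Lemma 6(b) gives
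$$\|y_{k_0+k}\|\ge(1-\tau)\,|p|\,|\zeta|^k\qquad(k\ge0).$$

The function $h$ is $C^\infty$ away from the origin and equals $h_\Lambda$ near it. Each divergent trajectory has a positive lower bound on the norms of its nonzero queries. Hence, for small $t>0$, deleting all bumps with $|p|<t$ affects only a set of these trajectories of probability at most $\varepsilon/2$.

The resulting function belongs to $\mathcal H$, vanishes near the origin and is $C^\infty$. Outside a bounded set it consists of rescaled copies of one bump, all with the same Hessian bound. Its gradient is therefore Lipschitz, and the corresponding $f$ proves the theorem. $\square$
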